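# Reliability of Erasure Coded Storage Systems with Renewal Failures: Relative Error Bounds for All Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that an erasure coded storage system loses data in a window $[0,t]$ when each failure restarts the repair in progress. Vaishampayan and Campello found its limiting form for a fixed MDS code, fast repair and a long window in which loss is still rare. In their model, all failures come from one renewal process with finite variance.

We assume that failure durations have a density and a finite mean, and we allow any code that corrects at least one erasure. For one renewal process, we give a formula whose relative error is bounded explicitly for every window. We then split the disks into groups driven by independent, identically distributed renewal processes. For a fixed code, we obtain a formula whose relative error vanishes uniformly in $t$ as the repair duration is scaled to zero. For independently failing disks this needs only a finite mean repair duration. Larger groups need a doubling condition on the renewal density and finite repair moments. For independent disks we also find a necessary and sufficient condition for the limiting form that is linear in $t$. With an $(n,k)$ MDS code and Weibull lifetimes, it holds exactly when the shape parameter exceeds $(n-k)/(n-k+1)$.

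## I. Introduction

An erasure coded storage system spreads $k$ information symbols over $n$ disks and rebuilds failed disks from the survivors. Data is lost if too many failures accumulate before a rebuild finishes. The quantity of interest is the probability $P(\mathcal D_t)$ of a loss in $[0,t]$. In practice it is tiny, so an approximation is useful only if its *relative* error is small.

Vaishampayan and Campello [1] model the failures of the whole system by one renewal process with failure durations $Y$, and assign each failure to a random disk. Let $Z$ be a repair duration and $G=P(Y<Z)$. For a fixed MDS code, and under a second moment assumption, their main result [1, Eq. (16)] is

$$P(\mathcal D_t)\sim L:=\frac{(n-1)!}{(k-1)!}\Big(\frac Gn\Big)^{n-k}\frac{t}{E(Y)}\tag{1}$$

as $G\to0$, $t\to\infty$ and $tG^{n-k}\to0$. It has no error term and does not cover short windows. It also does not cover independent disks with non-exponential lifetimes, whose pooled failures are in general not a renewal process.

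Aggarwal [2] later found the Laplace transform of the time to loss for exponential lifetimes and constant repair. Venkatesan and Iliadis [3] approximate the mean time to loss for more general lifetimes. Arrays of new drives with fitted lifetimes are studied by simulation in [4].

Reliability theory offers two related lines of work. Regenerative systems have exponential approximations with error bounds and expansions [5]–[8]. For components with general lifetimes, under other repair rules, Szász [9] proved a Poisson limit for two components, Abe and Ariyama [10] report an exponential law with an error estimate, and Kovalenko [11] proved steady state insensitivity to the lifetime distribution. An exponential limit law does not determine $P(\mathcal D_t)$ in windows where loss is rare. In Sec. V we find cases where it predicts the wrong power of the repair duration. We know of no earlier result for superposed general renewal processes that controls the relative error uniformly in $t$.

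Our results are as follows. In all of them, failure durations have a density $f$ and a finite mean.

1. In the model of [1], for any code of minimum distance $d\ge2$ and any $0<G<1$, we give a formula with an explicit relative error bound for every $t$ (Thm. 1). If the variance is finite, the relative error is at most
$$4G^{d-1}\big(n-k+1+E(Y^2)/E(Y)^2\big).$$
We deduce that (1) needs only a finite mean. For growing MDS codes with $G\to0$, $L\to0$ and $t/(n-k)\to\infty$, it holds if and only if $G(n-k)^2/n\to0$.

2. Our main result (Thm. 2) allows any number of independent groups of disks, each failing as the whole system does in [1]. For a fixed code, as the repair duration is scaled to zero,
$$P(\mathcal D_t)=(1+o(1))\big(1-e^{-\Lambda(t)}\big)\quad\text{uniformly in }t>0,$$
where $\Lambda$ is an explicit integral. For independent disks, a finite mean repair duration suffices. Larger groups need the regularity assumption (A) of Sec. IV. Under second moment assumptions we obtain an error rate whose order cannot be improved in general.

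3. For independent disks and a fixed MDS code, the analogue of (1) holds if and only if $\int_0^tf^{\,n-k+1}=o(t)$ (Thm. 3). For Weibull lifetimes that violate this condition, we find the asymptotics in a fixed window.

Sec. II describes the model. Secs. III, IV and V treat one group, several groups and independent disks, respectively. The volume estimates behind the main theorem are proved in Sec. VI. Sec. VII gives numerical examples and Sec. VIII concludes. Two renewal lemmas are proved in the appendix.

## II. Assumptions, an Example and Preliminaries

A set of disks is *fatal* if the code cannot correct its erasure. Supersets of fatal sets are fatal, and so is every set of more than $r:=n-k$ disks. The smallest size of a fatal set is $d$, and we assume $d\ge2$. For an MDS code, $d=r+1$.

The disks are partitioned into $m$ groups. The failures of each group form a renewal process started at time $0$, which is not itself a failure. In every group, the failure durations $Y$ have density $f$, distribution function $F$ and finite mean $1/\lambda$. Each failure carries two marks: a disk, uniform in its group, and a repair duration distributed as $Z$. All durations and marks are independent.

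The case $m=1$ is the model of [1]. The case $m=n$ describes independent disks, each replaced by a new one when it fails. We keep the repair rule of [1].

> A failure is *linked* to the preceding failure in the system if it occurs before the repair started by that failure ends. A *burst* is a maximal sequence of linked failures. Data is lost at the first time $T$ at which the disks hit in the current burst form a fatal set.

We write $P(t)=P(\mathcal D_t)=P(T\le t)$. This function is continuous, since every failure instant has a density. Failures continue after $T$.

**Example 1.** Take a $(4,2)$ MDS code and $Z=1$. Failures of disks $1,2,2,3$ at times $0.5,\,1.2,\,1.9,\,2.6$ form one burst, and $T=2.6$.

Let $u=\sum_{i\ge1}f^{*i}$ be the renewal density. We write $H$ both for the measure with density $u$ and for its distribution function, which vanishes on the negative axis. Let $U=\delta_0+H$. We use two classical facts.

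**(F1)** Wald's identity gives $1+H(x)\ge\lambda x$. Put
$$\gamma(t)=\sup_{0\le x\le t}\big(1+H(x)-\lambda x\big)\ge1.$$
Then $\gamma(t)=o(t)$ by the elementary renewal theorem, and $\gamma(t)\le\lambda^2E(Y^2)$ by Lorden's inequality [12].

**(F2)** (Stone [13]; see [14, Sec. VII.1].) Almost everywhere $u=v+w$, where $v,w\ge0$, $v$ is bounded, $v(x)\to\lambda$ as $x\to\infty$, and $w$ is integrable. The waiting time from $x$ to the next renewal converges in total variation to the law with density $\lambda(1-F)$.

We will approximate $P$ by $1-e^{-\Lambda}$, where $\Lambda$ is a mean number of clusters of failures. This is the Poisson clumping idea [15]. We justify it by the classical device of splitting the count at the first loss, together with the following lemma. Here $\operatorname{osc}$ denotes supremum minus infimum over $[0,t]$.

**Lemma 1.** *Let $\Lambda$ be continuous and nondecreasing with $\Lambda(0)=0$, and let $\theta>0$. Put $Q=1-e^{-\Lambda}$ and*
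$$\varepsilon(x)=\Lambda(x)-P(x)-\theta\int_0^xP(s)\,ds.$$
*Then*
$$|P(t)-Q(t)|\le\operatorname{osc}\varepsilon+2Q(t)\operatorname{osc}\big(\Lambda(x)-\theta x\big).$$

*Proof.* Define $\varepsilon_Q$ in the same way with $Q$ in place of $P$. Since $\Lambda(x)-Q(x)=\int_0^xQ\,d\Lambda$, integration by parts gives
$$\varepsilon_Q(x)=\int_0^x\big[\Lambda(x)-\Lambda(s)-\theta(x-s)\big]\,dQ(s).$$
Hence $|\varepsilon_Q|\le Q(t)\operatorname{osc}(\Lambda(x)-\theta x)$ on $[0,t]$.

The function $y=P-Q$ solves $y(x)+\theta\int_0^xy=h(x)$, where $h=\varepsilon_Q-\varepsilon$. Therefore
$$y(t)=h(t)-\theta\int_0^te^{-\theta(t-s)}h(s)\,ds.$$
As $h(0)=0$, the subtracted term is an average of values of $h$ on $[0,t]$. Thus $|y(t)|\le\operatorname{osc}h$. ∎

## III. Analysis for a Single Renewal Process

Let $m=1$ and $0<G<1$. Let $Y'$ have the law of $Y$ given $Y<Z$. Since $P(Z>y)$ is nonincreasing in $y$, we have $E(Y')\le1/\lambda$.

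Consider a burst that has hit $i$ distinct disks. At the next step it hits a new disk with probability $G(n-i)/n$, repeats a disk with probability $Gi/n$, and otherwise ends. The distinct disks appear in uniformly random order, independently of these choices.

Let $\sigma_j$ be the fraction of $j$-sets that are not fatal. The differences $\sigma_j-\sigma_{j+1}$ form the signature of the system [16]. A burst becomes fatal with probability

$$q=\sum_{j=d-1}^{r}(\sigma_j-\sigma_{j+1})\prod_{i=1}^j\frac{G(n-i)}{n-Gi}\ \le\ G^{d-1}.\tag{2}$$

Let $D$ be the time from the start of a burst until it becomes fatal, given that it does. Replacing $G$ by $E(e^{-zY};Y<Z)$ in the sum in (2) gives $qE(e^{-zD})$. A fatal burst passes through at most $r$ stages before the loss. The number of links in stage $i$ is geometric with mean $1/(1-Gi/n)$, and each link is distributed as $Y'$. Hence

$$(1-G)\lambda E(D)\le r.\tag{3}$$

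With $D$ and $Y'$ independent, define
$$\Lambda_0(t)=q\,E\big[H(t-D)-G\,H(t-D-Y')\big],\qquad \theta_0=q(1-G)\lambda.$$

**Theorem 1.** *Let $m=1$, $0<G<1$ and $\delta(t)=q(r+1+\gamma(t))$. For every $t>0$,*
$$\boxed{\ \big|P(\mathcal D_t)-(1-e^{-\Lambda_0(t)})\big|\le4\delta(t)\,\big(1-e^{-\Lambda_0(t)}\big)\ }\tag{4}$$
*and*
$$-q(r+1)\le\Lambda_0(t)-\theta_0t\le q\gamma(t).\tag{5}$$

*Proof.* The mean number of bursts started by time $x$ is the mean number of failures minus the mean number of linked failures. This is $H_0(x)=H(x)-G\,EH(x-Y')$. So $\Lambda_0(x)=qEH_0(x-D)$ is the mean number of bursts that become fatal by time $x$.

Let $H_+(x)$ be the mean number of new bursts started within time $x$ after a failure, and put $\Lambda_+(x)=qEH_+(x-D)$. The index of the failure at $T$ is a stopping time, so

$$\Lambda_0(x)=P(x)+\int_0^x\Lambda_+(x-s)\,dP(s).\tag{6}$$

Apply Wald's identity to the indicators of unlinked failures, stopping at the first failure after $x$. This gives
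$$(1-G)(1+H(x))-1\le H_+(x)\le(1-G)(1+H(x)).$$
The counts behind $H_0$ and $H_+$ differ only in the first failure, so $0\le H_0-H_+\le G$. By (F1), for $0\le x\le t$ both functions lie between $(1-G)\lambda x-1$ and $(1-G)\lambda x+\gamma(t)$. The lower bound also holds for $x<0$.

Averaging over $D$ and using (3), we find that $\Lambda_0(x)-\theta_0x$ and $\Lambda_+(x)-\theta_0x$ both lie in $[-q(r+1),\,q\gamma(t)]$. This proves (5).

Now apply Lemma 1 to $\Lambda_0$ and $\theta_0$. By (6),
$$\varepsilon(x)=\int_0^x\big[\Lambda_+(x-s)-\theta_0(x-s)\big]dP(s),$$
so $\operatorname{osc}\varepsilon\le\delta(t)P(t)$. The lemma gives $|P-Q|\le\delta P+2\delta Q$ at $t$. Finally, $P\le\min(1,\Lambda_0)\le2Q$. ∎

For an MDS code, $\theta_0t=\Phi L$, where $L$ is defined in (1) and
$$\Phi=(1-G)\prod_{i=1}^r(1-Gi/n)^{-1}.$$

**Corollary 1.** *Fix $f$. Let the MDS code, the repair distribution and $t$ vary so that $G$ is bounded away from $1$, $G^r\to0$ and $t/r\to\infty$. Then $P(\mathcal D_t)\sim1-e^{-\Phi L}$. If also $G\to0$ and $L\to0$, then $P(\mathcal D_t)\sim L$ if and only if $Gr^2/n\to0$.*

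*Proof.* By (F1), $\delta(t)/(\theta_0t)\to0$. If $\theta_0t$ is bounded, then $\delta(t)\to0$ and Thm. 1 gives the first claim.

Suppose instead that $\theta_0t\to\infty$ along a subsequence. Since $rG^r\to0$, the bounded case applies to the window $y/\theta_0$ for each fixed $y$. Monotonicity gives $\liminf P(t)\ge1-e^{-y}$, so $P(t)\to1$.

When $L\to0$, we have $1-e^{-\Phi L}\sim L$ if and only if $\Phi\to1$. The second claim follows from
$$\log\Phi=(1+O(G))\,\frac{Gr(r+1)}{2n}+O(G).\qquad∎$$

**Remark 1.** The order $q$ of the relative error in (4) is attained. Fix the code, let $Y$ be uniform on $[0,1]$, and let $Z$ be a constant tending to $0$. On $[0,1]$, the functions $P/q$, $\Lambda_0/q$ and $\Lambda_+/q$ all tend to $H(x)=e^x-1$. Also $\int_0^1H(1-s)\,dH(s)=1$. So (6) gives $P(1)-(1-e^{-\Lambda_0(1)})\sim\big((e-1)^2/2-1\big)q^2$.

## IV. Probability of Data Loss for Several Groups

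With several groups, a failure renews only its own group, and (6) is no longer available.

From now on $Z=\tau V$, where $V\ge0$, $E(V)=1$ and $\tau\to0$. The code, the partition, $f$ and the law of $V$ are fixed. Positive constants $C$ and $c$, and those implied by $\asymp$, depend only on these data. We assume:

**(A)** Either every group is a single disk, or $u(2x)\le Cu(x)$ for almost all $x>0$ and all moments of $V$ are finite.

We say that $f$ has *shape* $\kappa>0$ if it is positive and continuous on $(0,\infty)$, bounded on $[1,\infty)$, and $f(x)\sim ax^{\kappa-1}$ as $x\to0$ for some $a>0$. Weibull and gamma densities are examples. Every such density satisfies the doubling condition in (A), by Lemma 6.

Errors will be measured by
$$\eta=\sup_x\big(H(x+\tau)-H(x)\big).$$
By (F2), $\lambda\tau\le\eta\to0$. For shape $\kappa$, Lemma 6 gives $\eta\asymp\tau^{\min(\kappa,1)}$.

### A. Chains and the Main Result

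**Definition 1.** A **word** is a sequence of disks $\mathbf i=(i_1,\dots,i_\ell)$. It is **critical** if it is an ordering of a minimal fatal set. It is **long** if its letters contain a fatal set and it is not critical.

**Definition 2.** An **occurrence** of $\mathbf i$ is a tuple of failures $s_1<\dots<s_\ell$ of the disks $i_1,\dots,i_\ell$ in which each gap $s_{h+1}-s_h$ is less than the repair duration attached to $s_h$. A **chain** is an occurrence of a critical word. It is **clean** if no other failure lies in $(s_1,s_\ell)$, and **interrupted** otherwise.

Clean chains play the role of the minimal clusters of [1] and the direct paths of [3]. An interrupted chain need not cause a loss. Conversely, the loss in Example 1 involves no chain.

Position $h$ of a word is a *leader* if no earlier letter lies in the group of $i_h$. Otherwise it is a *follower*, and $h^-$ denotes the last earlier position in that group. Let $n(i)$ be the size of the group of disk $i$. For $s_1<\dots<s_\ell$, set
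$$K_{\mathbf i}(\mathbf s)=\prod_{h\le\ell}\frac1{n(i_h)}\ \prod_{h<\ell}P(Z>s_{h+1}-s_h)\prod_{h\text{ follower}}u(s_h-s_{h^-}),$$
and set $K_{\mathbf i}=0$ elsewhere. The mean number of occurrences of $\mathbf i$ in $[0,t]$ is

$$\Lambda_{\mathbf i}(t)=\int_{[0,t]^\ell}K_{\mathbf i}(\mathbf s)\prod_{h\text{ leader}}u(s_h)\,d\mathbf s.\tag{7}$$

Let $j(\mathbf i)$ be the number of leaders. Summing over critical words, define

$$\Lambda(t)=\sum_{\mathbf i}\Lambda_{\mathbf i}(t),\qquad\theta=\sum_{\mathbf i}\lambda^{j(\mathbf i)}\int K_{\mathbf i}(0,s_2,\dots,s_\ell)\,ds_2\cdots ds_\ell.\tag{8}$$

For an MDS code and $m=1$, $\theta t$ is the quantity $L$ in (1) with $G=EF(Z)$ replaced by $EH(Z)$. For an MDS code and $m=n$, it is $\frac{n!}{(k-1)!}\lambda^{r+1}\tau^rt$.

**Theorem 2.** *Assume (A), and let $\tau\to0$.*

*(i) Uniformly over all $t>0$,*
$$\boxed{\ P(\mathcal D_t)=(1+o(1))\big(1-e^{-\Lambda(t)}\big).\ }\tag{9}$$

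*(ii) $\sup_t|P(\mathcal D_t)-(1-e^{-\theta t})|\to0$.*

*(iii) If $E(Y^2)$ and $E(V^2)$ are finite, then for all small $\tau$ and all $t>0$,*
$$\big|P(\mathcal D_t)-(1-e^{-\Lambda(t)})\big|\le C\eta\,\Lambda(t).$$

Part (ii) is an exponential law of the classical kind [9], [10]. Parts (i) and (iii) remain informative however small $P(\mathcal D_t)$ is.

### B. Proof of the Main Result

We need three estimates, which are proved under (A) in Sec. VI. Divide time into cells $I_z=(z\tau,(z+1)\tau]$, $z=0,1,\dots$. For a minimal fatal set $S$ that meets $j=j(S)$ groups, put
$$M_S(t)=H(\min(t,\tau))^{|S|-j}\sum_zH(I_z\cap[0,t])^j,\qquad\theta_S=H(\tau)^{|S|-j}\tau^{j-1},$$
with $0^0=1$.

**Lemma 2.** *Uniformly in $t$ and $\tau$, $\Lambda(t)\asymp\sum_SM_S(t)$ and $\theta\asymp\sum_S\theta_S$. In particular, $0<\theta\le C\eta$ for small $\tau$.*

**Lemma 3.** *Let $W^{\rm bad}$ count the interrupted chains and the occurrences of long words in $[0,t]$. For small $\tau$, $E(W^{\rm bad})\le\zeta\Lambda(t)$, where $\zeta\to0$ does not depend on $t$. If $E(V^2)<\infty$, then $\zeta=O(\eta)$.*

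Let $R_g(s)$ be the first failure of group $g$ strictly after $s$. Let $\chi_g$ be the measure $U$ shifted to start at $R_g(s)$. Define $\Gamma(s,t)$ like $\Lambda(t)$, but with $\chi_g(ds_h)$ in place of $u(s_h)\,ds_h$ at the leader from group $g$. This is the mean number of chains in $(s,t]$ given the times $R_g(s)$.

**Lemma 4.** *For small $\tau$ there is a nondecreasing function $\Delta$ with the following property. If $s\le t$ and the groups are independent renewal processes started at any fixed times $\beta_g\in[0,s]$, then*
$$E\big|\Gamma(s,t)-\theta(t-s)\big|\le\Delta(t).$$
*Moreover, $\Delta(y/\theta)\to0$ as $\tau\to0$ for each fixed $y$. If $E(Y^2)$ and $E(V^2)$ are finite, then $\sup_t\Delta(t)=O(\eta)$.*

*Proof of Theorem 2.* Let $W$ count the chains in $[0,t]$, and let $W^+$ count those with $s_1>T$. We first show that

$$\big|W-W^+-\mathbf 1\{T\le t\}\big|\le W^{\rm bad}.\tag{10}$$

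At most one clean chain ends at any failure, because two would give properly nested minimal fatal sets. A clean chain lies in one burst, so it cannot end before $T$. Besides interrupted chains, there are therefore only two sources of discrepancy in (10).

- A clean chain has $s_1\le T<s_\ell$. Its burst, read up to $s_\ell$, has a fatal proper prefix. It is thus an occurrence of a long word ending at $s_\ell$.
- We have $T\le t$, and no clean chain ends at $T$. The burst read up to $T$ is then an occurrence of a long word.

These occurrences are distinct, which proves (10).

Next we show that

$$E(W^+)=E\big[\mathbf 1\{T\le t\}\,\Gamma(T,t)\big].\tag{11}$$

Fix integers $k_g\ge0$. Consider the event that $T\le t$ and each group $g$ has exactly $k_g$ failures in $[0,T]$. This event is determined by the first $k_g+1$ failure durations and the marks of the first $k_g$ failures of each group. On it, so are $T$ and all $R_g(T)$. The remaining durations and marks are independent of these variables. Conditioning on them and summing over $(k_g)$ gives (11).

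The time $T$ always ends an occurrence of a critical or long word. Hence
$$\mathbf 1\{T\le t\}\,\big|\Gamma(T,t)-\theta(t-T)\big|\le\sum\big|\Gamma(s_\ell,t)-\theta(t-s_\ell)\big|,$$
where the sum runs over all such occurrences in $[0,t]$.

Index the terms by the word and by the serial numbers of its failures within their groups. For a given term, condition on each group up to its last failure used, and on nothing for an unused group. This determines $s_\ell$ and whether the term is present. It leaves the groups as independent renewal processes started at times $\beta_g\le s_\ell$. By Lemmas 3 and 4, the sum has mean at most $\Delta(t)(1+\zeta)\Lambda(t)$.

We have $E(W)=\Lambda(t)$ and $E(t-T)^+=\int_0^tP$. Combining the last bound with (10) and (11) gives
$$\Big|\Lambda(t)-P(t)-\theta\int_0^tP\Big|\le C(\zeta+\Delta(t))\Lambda(t).$$
Lemma 4 with $s=0$ gives

$$|\Lambda(t)-\theta t|\le\Delta(t).\tag{12}$$

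Both bounds are nondecreasing in $t$. With $Q=1-e^{-\Lambda}$, Lemma 1 therefore yields

$$|P(t)-Q(t)|\le C(\zeta+\Delta(t))\Lambda(t).\tag{13}$$

This proves (iii).

For (i) and (ii), fix $y$. On $t\le y/\theta$ we have $\Delta(t)=o(1)$ and $\Lambda\le(1+\Lambda)Q\le(y+2)Q$ for small $\tau$. So (12) and (13) give both statements on this range. For $t>y/\theta$, monotonicity places $P(t)$, $Q(t)$ and $1-e^{-\theta t}$ between $1-e^{-y}-o(1)$ and $1$. Letting $y\to\infty$ completes the proof. ∎

**Remark 2.** The order $\eta$ in (iii) is attained. Take a $(3,1)$ MDS code, three independent disks with exponential lifetimes of mean $1$, and $Z=\tau$. Then $\eta=\tau$, and $\Lambda(t)=6\tau^2(t-\tau)$ for $t\ge2\tau$.

The pooled failures are Poisson, so Thm. 1 also applies, with $G=1-e^{-3\tau}$ and $\theta_0=6\tau^2(1-3\tau+O(\tau^2))$. At $t=1/(6\tau^2)$ it gives $P(t)=1-e^{-1+3\tau}+O(\tau^2)$, while $1-e^{-\Lambda(t)}=1-e^{-1}+O(\tau^3)$.

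**Corollary 2.** *Let $f$ have shape $\kappa$ and let $V$ have finite moments of all orders. Then $\theta T$ converges in law to an exponential variable of mean $1$, and $\theta\asymp\tau^\alpha$, where*
$$\alpha=\min_{S\text{ minimal fatal}}\big\{j(S)-1+\kappa\,(|S|-j(S))\big\}.$$

*Proof.* Combine Thm. 2(ii) and Lemma 2 with $H(\tau)\asymp\tau^\kappa$, which follows from Lemma 6. ∎

## V. The Limiting Form for Independent Disks

Let $N_d$ be $d!$ times the number of fatal sets of size $d$. For an MDS code, $N_d=n!/(k-1)!$. Let $0=\xi_1<\xi_2<\dots<\xi_d$ have independent increments with density $P(V>x)$.

**Theorem 3.** *Let $m=n$ and $\tau\to0$.*

*(i) For each fixed $t$,*
$$\lim_{\tau\to0}\frac{P(\mathcal D_t)}{\tau^{d-1}}=N_d\int_0^tu(s)^d\,ds\in[0,\infty].$$

*(ii) The relation $P(\mathcal D_t)\sim N_d\lambda^d\tau^{d-1}t$ holds along every sequence with $\tau\to0$, $t\to\infty$ and $t\tau^{d-1}\to0$ if and only if*
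$$\boxed{\ \int_0^tf(s)^d\,ds=o(t)\quad\text{as }t\to\infty.\ }\tag{14}$$

*(iii) Let $f$ have shape $\kappa$, with $f(x)\sim ax^{\kappa-1}$. Then (14) holds if and only if $\kappa>1-1/d$. Otherwise, for each fixed $t>0$,*
$$P(\mathcal D_t)\sim N_d\,a^d\times\begin{cases}\tau^{d-1}\log(1/\tau),&\kappa=1-1/d,\\ C_\kappa\,\tau^{\kappa d},&\kappa<1-1/d,\end{cases}$$
*where $C_\kappa=E\int_0^\infty\prod_{h=1}^d(x+\xi_h)^{\kappa-1}dx$ is finite and positive.*

*Proof.* Here $j(S)=|S|$, so $\theta\asymp\tau^{d-1}$. In all the regimes considered $\theta t\to0$. Then $\Lambda(t)\to0$ by (12), and $P\sim\Lambda$ by Thm. 2.

If $|S|>d=|S'|$, then $M_S\le\eta M_{S'}$ for small $\tau$. By Lemma 2 and (16) below, critical words longer than $d$ are negligible. Writing $u_t=u\mathbf 1_{[0,t]}$, we obtain from (7)
$$P(t)=(1+o(1))N_d\tau^{d-1}J,\qquad J=E\int_0^\infty\prod_{h=1}^du_t(s+\tau\xi_h)\,ds.$$

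(i) Hölder's inequality gives $J\le\int_0^tu^d$. For the lower bound, replace $u_t$ by $\min(u_t,y)$. Continuity of translation in $L^d$ and bounded convergence give $\liminf J\ge\int_0^t\min(u,y)^d$. Now let $y\to\infty$.

(ii) Since $u\ge v$ and $v\to\lambda$, we always have $\liminf J/t\ge\lambda^d$. By the Hölder bound, the relation holds if $\int_0^tu^d\sim\lambda^dt$. This condition is also necessary: for each $t$, take $\tau$ small enough and use (i).

It remains to show that this condition is equivalent to (14). The renewal equation gives $u=f+f*v+f*w$, where $f*v$ is bounded and tends to $\lambda$. Young's inequality gives $\|f*w\|_{L^d[0,t]}\le\|w\|_1\|f\|_{L^d[0,t]}$. So (14) implies the condition, by Minkowski's inequality. The converse follows from $f^d\le u^d-(f*v)^d$.

(iii) The function $f^d$ is integrable on $[1,\infty)$. It is integrable near $0$ exactly when $\kappa>1-1/d$, which gives the first claim. Let $\kappa\le1-1/d$ and substitute $s=\tau x$:
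$$J=\tau^{1-(1-\kappa)d}\,E\int_0^\infty\prod_h\big[\tau^{1-\kappa}u_t(\tau(x+\xi_h))\big]\,dx.$$
By Lemma 6, each bracket converges to $a(x+\xi_h)^{\kappa-1}$. It is bounded by a multiple of this limit, with a factor depending on $t$.

On $x\le1$, we bound the product by a multiple of $x^{\kappa-1}\prod_{h\ge2}(\xi_h-\xi_{h-1})^{\kappa-1}$. Its integral has finite mean, because the increments have density at most $1$. On $x>1$, the product is $O(x^{(\kappa-1)d})$. For $\kappa<1-1/d$, dominated convergence gives the claim.

For $\kappa=1-1/d$, the product is $O(1/x)$ on $1<x\le t/\tau$ and vanishes beyond. For fixed $(\xi_h)$, it equals $(a^d+o(1))/x$ uniformly on $\log(1/\tau)\le x\le1/(\tau\log(1/\tau))$. Dividing by $\log(1/\tau)$ and applying dominated convergence gives $J\sim a^d\log(1/\tau)$. ∎

For Poisson failures, constant repair and an MDS code, part (i) reduces to [1, Thm. 3]. In the two cases of part (iii), the leading term does not depend on $t$, because failures of new disks shortly after time $0$ dominate.

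## VI. Volume Estimates for Ordered Failure Times

### A. The Basic Estimate

Let $s_1<\dots<s_\ell$ with $s_h\in I_{z_h}$. Its *profile* is the vector $\mathbf x$ with entries $x_h=z_{h+1}-z_h$. Put $|\mathbf x|=1+\sum_hx_h$.

If all groups are single disks, let $p=0$. Otherwise (A) gives $H(2B)\le CH(B)$ for every Borel set $B$. We can then fix $p$ such that $H(yx)\le Cy^{p/n}H(x)$ for all $y\ge1$ and $x>0$. Define
$$\omega(\mathbf x)=|\mathbf x|^p\prod_hP(V>x_h-1).$$
Since $|\mathbf x|\le\prod_h(1+x_h)$, the profiles of $\ell$-tuples satisfy

$$\sum_{\mathbf x}\omega(\mathbf x)\le A^{\ell-1},\qquad A:=\sum_{x\ge0}(1+x)^pP(V>x-1)<\infty.\tag{15}$$

Similarly, $\sum_{\mathbf x}|\mathbf x|\,\omega(\mathbf x)<\infty$ if $E(V^2)<\infty$.

Let $\mathbf i$ be a word of length $\ell$ whose letters contain a minimal fatal set $S$, and put $j=j(S)$. Let $\Lambda_{\mathbf i}(t;\mathbf x)$ be the part of (7) with profile $\mathbf x$. We claim that

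$$\Lambda_{\mathbf i}(t;\mathbf x)\le C\,\omega(\mathbf x)\,\eta^{\ell-|S|}M_S(t),\tag{16}$$

with $C$ independent of $\ell$.

To see this, bound the repair factors by $\prod_hP(V>x_h-1)$. Fix $z_1$ and integrate the variables over their cells in the order $s_\ell,\dots,s_1$. Each step integrates one factor $u$, and the result is at most

- $H(I_{z_h}\cap[0,t])$, if $h$ is a leader;
- $H(|\mathbf x|\min(t,\tau))$, if $h$ is a follower;
- $\eta$, in either case.

The groups that meet $S$ contain $j$ leaders and at least $|S|-j$ followers. Use the first bound for these leaders, the second for $|S|-j$ of these followers, and the third for the other $\ell-|S|$ positions. Then sum over $z_1$. By Hölder's inequality, the products of leader masses sum to at most $\sum_zH(I_z\cap[0,t])^j$. This proves (16).

### B. Proofs of the Three Lemmas

*Proof of Lemma 2.* The upper bound on $\Lambda$ follows from (15) and (16).

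For the lower bound, choose an integer $b\ge2$ with $P(V>2/b)>0$, and split each cell into $b$ equal subcells. Fix $S$, and fix an order of its disks within each group. Distinct failure times that respect these orders determine exactly one critical word.

If all groups are single disks, place all the times in $I\cap[0,t]$ for one subcell $I$. Every repair factor is at least $P(V>2/b)$. Summing over subcells and using convexity gives
$$\Lambda(t)\ge c\sum_IH(I\cap[0,t])^j\ge cM_S(t).$$

Otherwise, place the leaders in $I\cap[0,t/2]$, and place each follower within $\min(t,\tau)/(bn)$ after its predecessor in the group. All times then lie in $[0,t]$ and within $2\tau/b$ of each other. Hence
$$\Lambda(t)\ge c\,H\Big(\frac{\min(t,\tau)}{bn}\Big)^{|S|-j}\sum_zH(I_z\cap[0,t/2])^j.$$
By doubling, the first factor is comparable to $H(\min(t,\tau))^{|S|-j}$. Doubling also gives $H(I_z\cap[0,t])\le CH(I_{\lfloor z/2\rfloor}\cap[0,t/2])$. So again $\Lambda(t)\ge cM_S(t)$.

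Let $\Lambda^*$ be defined like $\Lambda$, with $u$ replaced by $\lambda$ at the leaders. The kernels are translation invariant, so $\Lambda^*(t)/t\to\theta$ by monotone convergence. Both arguments above apply to $\Lambda^*$, with $\lambda$ times Lebesgue measure at the leaders. Dividing by $t$ and letting $t\to\infty$ gives $\theta\asymp\sum_S\theta_S$. Finally, $\theta_S\le C\eta^{|S|-1}$. ∎

*Proof of Lemma 3.* There are $n^\ell$ words of length $\ell$. A long one contains a minimal fatal set $S$ with $|S|<\ell$. Suppose $nA\eta\le1/2$. By (15), (16) and Lemma 2, long words contribute at most
$$C\sum_SM_S(t)\sum_{\ell>|S|}(nA)^\ell\eta^{\ell-|S|}\le C\eta\Lambda(t).$$

Now fix a critical word on $S$ and a profile $\mathbf x$. The mean number of its chains with this profile is at most $C\omega(\mathbf x)M_S(t)$.

An interrupted chain, together with one interrupting failure, forms a tuple of length $|S|+1$. There are at most $n^2|\mathbf x|$ choices for the disk, rank and relative cell of the extra failure. For each choice, repeat the proof of (16) with only the repair factors of the chain. This gives the bound $C\omega(\mathbf x)\eta M_S(t)$.

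Taking the smaller bound for each profile, we may set
$$\zeta=C\eta+C\sum_{\mathbf x}\omega(\mathbf x)\min(1,\eta|\mathbf x|),$$
where the sum runs over profiles of at most $n$ points. This tends to $0$ by dominated convergence, and it is $O(\eta)$ if $E(V^2)<\infty$. ∎

*Proof of Lemma 4.* Normalize the measure that defines $\theta$ in (8), and let $\Sigma$ be the value of $s_\ell$ under it. Then $\Lambda^*(t)=\theta E(t-\Sigma)^+$. Restricting the upper bound in Lemma 2 to tuples with $s_\ell-s_1>y\tau$ gives
$$P(\Sigma>y\tau)\le C\sum_{|\mathbf x|>y}\omega(\mathbf x),$$
again summing over profiles of at most $n$ points. So $\Sigma/\tau$ is tight, and $E(\Sigma)\le C\tau$ if $E(V^2)<\infty$.

Restrict all measures to $(s,t]$, and let $\pi$ be $\lambda$ times Lebesgue measure there. Replacing every $\chi_g$ by $\pi$ turns $\Gamma(s,t)$ into $\Lambda^*(t-s)$. This is within $\theta E\min(\Sigma,t)$ of $\theta(t-s)$.

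To bound the cost of the replacement, define the measure $\psi_g=E|\chi_g-\pi|$. Splitting at $R_g(s)$ shows that its total mass is at most

$$\Psi(t):=\lambda\sup_{x\ge0}E\min(R(x)-x,t)+|U-\lambda\,\mathrm{Leb}|([0,t]),\tag{17}$$

where $R(x)$ is the first renewal after $x$ of a process started at $0$.

Fix a critical word on $S$, and replace its $j$ leader measures one at a time. Take absolute values and then expectations. The groups are independent, so we obtain $j$ integrals against deterministic product measures. In each, one leader carries $\psi_g$, and every other leader carries $\pi$ or $E\chi_{g'}$.

Now $E\chi_g$ has density $u(\cdot-\beta_g)$, and $\psi_g\le E\chi_g+\pi$. By (F2), whichever measure group $g$ carries gives cell $I_z$ a mass of at most $B_0\tau+w_g(z)$, where
$$B_0=\lambda+\sup v,\qquad w_g(z)=\int_{I_z}w(x-\beta_g)\,dx.$$
Note that $w_g(z)\le\eta$ and $\sum_zw_g(z)\le\|w\|_1$.

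Fix a profile and $z_1$, and evaluate each $w_g$ at the cell of its leader. If all these values are at most $B_0\tau$, the product of the leader masses is at most $(2B_0\tau)^{j-1}$ times the $\psi_g$-mass of the relevant cell. Otherwise it is at most $2^j\sum_gw_g^j$. The sum over $z_1$ is therefore at most
$$C\tau^{j-1}\Psi(t)+C\eta^{j-1}.$$

As in (16), the followers and repair factors contribute at most $C\omega(\mathbf x)H(\tau)^{|S|-j}$. Summing over profiles gives $C\theta_S\Psi(t)+C\eta^{|S|-1}$. By Lemma 2, we may take
$$\Delta(t)=C\eta+C\theta\Psi(t)+\theta E\min(\Sigma,t).$$
By Lemma 5, $\Psi(t)=o(t)$, and $\Psi$ is bounded if $E(Y^2)<\infty$. Together with $\theta\le C\eta\to0$ and the bounds on $\Sigma$, this gives both claims about $\Delta$. ∎

## VII. Numerical Examples

Table I of [1] includes an $(8,5)$ MDS code with $t=1$. Failures and repairs are Weibull of shape $2$, with means $0.01$ and $0.001$. There the limiting form gives $3.981\times10^{-5}$, and simulation gives $4.012\times10^{-5}$ with standard deviation $1.548\times10^{-6}$.

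In this case $G=1/101$, $\gamma(t)\le4/\pi$, and
$$q=\frac{210}{807\cdot806\cdot805}\approx4.011\times10^{-7},\qquad\theta_0\approx3.971\times10^{-5}.$$
The relative error in (4) is below $8.5\times10^{-6}$ for every $t$. Without evaluating the renewal function, (4) and (5) certify
$$3.81\times10^{-5}\le P(\mathcal D_1)\le4.03\times10^{-5}.$$

Next take the same code with Weibull failures of shape $3/4$, a value also used in [1], and constant repair. Cor. 2 shows that the grouping changes the order of the long run loss rate.

| Grouping | Order of $\theta$ |
|---|---|
| One group of eight disks | $\tau^{9/4}$ |
| Four groups of two disks | $\tau^{5/2}$ |
| Eight independent disks | $\tau^{3}$ |

For independent disks, this shape is exactly the threshold in Thm. 3. The loss probability in a fixed window has order $\tau^3\log(1/\tau)$, so $1-e^{-\theta t}$ underestimates it by an unbounded factor.

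## VIII. Summary, Conclusions and Future Work

For one renewal process, the limiting form (1) has been replaced by a formula with an explicit relative error bound for every window and every code with $d\ge2$. For several groups satisfying (A), the mean number of chains determines the loss probability under fast repair, uniformly in time. For independent disks, the linear limiting form holds exactly under (14).

The results for several groups assume a fixed code, a common failure distribution and a common starting time. The common distribution and starting time make the Hölder bound (16) match the lower bound in Lemma 2. Groups of different ages or types, and error bounds uniform in $n$ for several groups, are not treated here.

## Appendix: Renewal Estimates

**Lemma 5.** *The function $\Psi$ in (17) satisfies $\Psi(t)=o(t)$. It is bounded if $E(Y^2)<\infty$.*

*Proof.* These facts are standard, and we include a short derivation. An interval of length $1$ has $U$-mass at most $1+H(1)$. Hence
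$$P(R(x)-x>y)=\int_{[0,x]}P(Y>x-z+y)\,U(dz)\le(1+H(1))\sum_{i\ge0}P(Y>y+i).$$
The right side tends to $0$ as $y\to\infty$, and is integrable if $E(Y^2)<\infty$. This handles the first term of $\Psi$.

Let $\nu=U-\lambda\,\mathrm{Leb}$ on $[0,\infty)$. By (F2),
$$|\nu|([0,t])\le1+\|w\|_1+\int_0^t|v-\lambda|=o(t).$$

Now assume $E(Y^2)<\infty$. Let $\rho_\infty$ have density $\lambda(1-F)$, so that $U*\rho_\infty=\lambda\,\mathrm{Leb}$. By (F2), choose $x_0$ such that the law $\rho$ of $R(x_0)-x_0$ satisfies $|\rho-\rho_\infty|([0,\infty))\le1/2$. The part of $\nu$ beyond $x_0$, shifted to the origin, equals
$$U*(\rho-\rho_\infty)=\nu*(\rho-\rho_\infty)+\lambda\,\mathrm{Leb}*(\rho-\rho_\infty).$$
The last measure has density $\lambda(\rho([0,y])-\rho_\infty([0,y]))$. This is integrable, because both laws have finite means. Thus
$$|\nu|([0,t])\le|\nu|([0,x_0])+\tfrac12|\nu|([0,t])+C,$$
and $|\nu|([0,t])$ is bounded. ∎

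**Lemma 6.** *If $f$ has shape $\kappa$, then $u(x)\sim ax^{\kappa-1}$ as $x\to0$, and $u(x)\asymp\min(x,1)^{\kappa-1}$ almost everywhere.*

*Proof.* Let $f_1=f\mathbf 1_{(0,1]}$, so that $f_1(x)\le Cx^{\kappa-1}$. The beta integral gives
$$f_1^{*i}(x)\le\frac{C^ix^{i\kappa-1}}{\Gamma(i\kappa)}\mathbf 1_{(0,i]}(x),$$
where $\Gamma(\cdot)$ is here Euler's gamma function. Hence $u=f+O(x^{2\kappa-1})$ on $(0,1]$.

Since $f-f_1$ is bounded, so is $f^{*i}-f_1^{*i}$. Therefore each $f^{*i}$ is bounded on $[1,\infty)$, and $f^{*l}$ is bounded everywhere once $l\kappa\ge1$. It follows that
$$u=\sum_{i\le l}f^{*i}+f^{*l}*(v+w)$$
is bounded on $[1,\infty)$. The lower bound follows from $u\ge\max(f,v)$ almost everywhere. ∎
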